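\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cDD}{\overline{\mathbb{D}}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\ema}{\epsilon_{\mathrm{ma}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title[A corona criterion for inverse NLFT]{A corona criterion for the stability of the inverse nonlinear Fourier transform on SU(2)}
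\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Layer stripping and the inverse nonlinear fast Fourier transform recover a finite sequence from its $\mathrm{SU}(2)$ nonlinear Fourier transform $(a,b)$. They are known to be numerically stable when $a^*$ is outer and bounded below. We determine their bit requirement on every input, up to a universal constant factor. For a sequence of length $n+1$ and absolute accuracy $\epsilon\le 1/(4n+4)$, under worst-case input and rounding errors, it is $\Theta(\log(1/(\delta\nu\epsilon)))$. Here $\delta=a^*(0)$, and $\nu$ is the minimum of $(|a^*|^2+|b|^2)^{1/2}$ on the closed unit disk. We also determine the condition number of the problem itself, up to fixed powers and a factor $\sqrt n$. It is governed by $\delta$ and by the corresponding minimum for all four entries of the transform. The two minima can differ exponentially, which separates intrinsic from algorithmic instability and answers a question of Ni, Sarkar, Ying and Lin. As applications, we show that a small random change of two coefficients of $b$ makes the problem polynomially conditioned for all complementary polynomials at once, with high probability, and we find the growth rate of the Lipschitz constant of the inverse under a fixed lower bound on $a^*(0)$, both with and without outerness.
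\end{abstract}

\maketitle

\section{Introduction}

The nonlinear Fourier transform (NLFT) on $\mathrm{SU}(2)$ turns a complex sequence into an ordered product of unitary matrices depending on a point of the unit circle. It is the scattering transform of the focusing Ablowitz--Ladik lattice \cite{AL}, and its analytic theory was developed by Tsai \cite{Tsai}. Alexis, Mnatsakanyan and Thiele \cite{AMT} identified it with quantum signal processing (QSP) \cite{LC}. Under this identification, the phase factors of a QSP circuit are found by completing a target polynomial $b$ to a pair $(a,b)$ and then inverting the transform.

For $\bga=(\gamma_0,\dots,\gamma_n)\in\CC^{n+1}$, with $n\ge1$, the NLFT is the pair of Laurent polynomials defined by
\[
\begin{pmatrix}a&b\\-b^*&a^*\end{pmatrix}
=\prod_{k=0}^n\frac1{\sqrt{1+|\gamma_k|^2}}
\begin{pmatrix}1&\gamma_kz^k\\-\overline{\gamma_k}z^{-k}&1\end{pmatrix},
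\qquad f^*(z):=\overline{f(1/\overline z)}.
\]
It is a bijection onto the set $\mathcal S_n$ of pairs for which $a^*$ and $b$ are polynomials of degree at most $n$, $aa^*+bb^*=1$, and $a^*(0)>0$ \cite[Lemma 2.1, Theorem 2.3]{Tsai}.

The classical inversion method is layer stripping, which costs $\Or(n^2)$ operations. Ni, Sarkar, Ying and Lin \cite{NSYL} reorganized it into the inverse nonlinear fast Fourier transform (inverse nonlinear FFT), which costs $\Or(n\log^2n)$. They proved that both methods need only polylogarithmically many bits if $a^*$ is outer, meaning that it has no zeros in the open unit disk, and $|b|\le1-\eta$ on the circle. They also gave a non-outer example in which the computed errors grow exponentially. They left open the following question.

\begin{problem}[Origin of instability]\label{prob}
Is numerical stability a property of the inverse NLFT problem itself, or of the particular algorithm used to solve it?
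\end{problem}

We answer it input by input, in terms of three numbers. Put
\begin{equation}\label{eq:M}
M:=\begin{pmatrix}z^na&b\\-z^nb^*&a^*\end{pmatrix},\qquad
v:=\begin{pmatrix}b\\a^*\end{pmatrix},
\end{equation}
so that $M$ is a polynomial matrix and $v$ is its second column, and define
\begin{equation}\label{eq:constants}
\delta:=a^*(0),\qquad
\nu:=\min_{|z|\le1}|v(z)|,\qquad
\mu:=\min_{|z|\le1}\norm{M(z)}_\op .
\end{equation}
We have $0<\nu\le\mu\le1$. A lower bound on $\nu$ or $\mu$ is the hypothesis of Carleson's corona theorem \cite{Car} for the entries of $v$ or $M$, respectively. Together with $\delta$, the number $\mu$ governs the problem and $\nu$ governs the two algorithms.

\subsection{Contribution}

\begin{enumerate}[(i)]
\item (Conditioning of the problem). On every $(a,b)\in\mathcal S_n$, the absolute $\ell^2$ condition number $\kappa$ of the inverse NLFT satisfies
\[
\max\{(6\mu)^{-1/2},(6\delta)^{-1/3}\}\le\kappa\le C\sqrt n\,\delta^{-2}\mu^{-2}\log(e/\mu)
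\]
(Theorem \ref{thm:cond}). A family of inputs is therefore polynomially conditioned in $n$ if and only if $1/\delta$ and $1/\mu$ are polynomially bounded. A least squares method with $\Or(n^4)$ operations attains the upper bound in floating point arithmetic, up to a power of $n$ (Theorem \ref{thm:lsq}).

\item (Bit requirement of the algorithms). On every $(a,b)\in\mathcal S_n$, and for every absolute accuracy $\epsilon\le1/(4n+4)$, layer stripping and the inverse nonlinear FFT require
$\Theta(\log(1/(\delta\nu\epsilon)))$
bits against worst-case input and rounding errors (Theorem \ref{thm:bits}). The implied constants are universal. This replaces the outerness hypothesis by a necessary and sufficient condition.

\item (Complementary polynomials). Suppose $|b|\le1-2\tau$ on the circle, and perturb its two end coefficients randomly by at most $\tau$. With high probability, $\kappa$ is then polynomial in $n/\tau$ for all choices of $a$ simultaneously (Theorem \ref{thm:generic}). In contrast, if $b$ has nonzero end coefficients and a zero in the disk at a fixed distance from the circle, then layer stripping needs $\Omega(n)$ bits for at least half of these choices (Theorem \ref{thm:flip}).

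\item (Sharp Lipschitz estimates). Fix $0<\delta_0<1$. On the set where $a^*(0)\ge\delta_0$, the Lipschitz constant of the inverse is $\delta_0^{-n/2}$ up to a factor polynomial in $n$. If $a^*$ is also outer, it is $\exp(\Theta(\sqrt n))$ (Theorem \ref{thm:lip}). For square summable sequences on the half-line, the inverse is nowhere locally Lipschitz (Theorem \ref{thm:infinite}). These results settle the questions raised at the end of \cite[Section 6]{NSYL}.
\end{enumerate}

The condition number in (i) is the usual first-order one, and we do not claim that its exponents are optimal. The lower bound in (ii) concerns perturbations of finite size. Table \ref{tab} lists the regimes that occur.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Input & Condition number $\kappa$ & Bits for layer stripping\\
\hline
$\nu$ bounded below, $a^*$ outer or not & $\Or(\sqrt n)$ & $\Theta(\log n)$\\
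The example ending Section \ref{sec:compl} & $\Or(\sqrt n)$ & $\Theta(n)$\\
Worst case with $a^*$ outer & $\exp(\Theta(\sqrt n))$ & $\Theta(\sqrt n)$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Three regimes, with $a^*(0)$ bounded below and target accuracy $1/(4n+4)$. The last column also applies to the inverse nonlinear FFT.}
\label{tab}
\end{table}

\subsection{Related works}

Haah \cite{Haah} analyzed layer stripping with a number of bits roughly linear in $n$. The Riemann--Hilbert method of \cite{ALMTW} is stable for outer $a^*$ with a gap $\eta$, and that paper proves a Lipschitz estimate for outer pairs in terms of $b/a$. The closest works to ours are \cite{NSYL} and its refinement by Ni and Ying \cite{NY}. The latter proves a relative error bound $\Or(\eta^{-1}n^{3/2}\ema)$ for the inverse nonlinear FFT in the outer case, where $\ema$ is the unit roundoff. Our bounds are absolute and do not supersede that estimate within its range. Our accumulation of residuals along the recursion tree is close in spirit to its backward error argument. Estimates in $\ell^1$ norms are studied in \cite{AMO}.

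Chao, Ding, Gily\'en, Huang and Szegedy \cite{CDGHS} proposed splitting the matrix product by least squares (halving) and adding small extreme coefficients to the target (capitalization). Their evidence for stability was experimental. Theorem \ref{thm:lsq} analyzes a nonrecursive version of their linear system, and Theorem \ref{thm:generic} uses a randomized capitalization.

Two earlier observations point toward the corona condition. The matrix whose Cholesky factorization drives the analysis in \cite{NSYL} is a finite section of the operator in the Toeplitz corona theorem \cite{Arv}. Also, the range of the half-line NLFT is described by the absence of a common inner factor of $a^*$ and $b$ \cite{Tsai,AMT}. Quantities such as $\nu$ are familiar measures of numerical coprimeness \cite{BL}. For the lower bounds we use a form of the classical $r$-matrix identity for the Ablowitz--Ladik lattice \cite{Kul,FT}. We prove the version we need, and combine it with a rank count of the kind found in Kronecker's theorem on Hankel operators.

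\subsection{Outline}

Section \ref{sec:prelim} sets up the matrix form of the NLFT. Section \ref{sec:cond} treats the conditioning of the problem, and Section \ref{sec:alg} treats the algorithms. Section \ref{sec:compl} compares complementary polynomials. Section \ref{sec:lip} contains the Lipschitz estimates.

\subsection{Notation}

We write $\TT$ for the unit circle, $\DD$ for the open disk, $e_1,e_2$ for the standard basis of $\CC^2$, and $Z:=\diag(1,-1)$. The Euclidean norm is $|\cdot|$. For a vector or matrix function $F$ on $\TT$, the norm $\norm F$ is the $\ell^2$ norm of all Fourier coefficients of all entries, and $\norm F_\infty$ is the supremum of the pointwise operator norm. For a sequence, $\norm\cdot_\infty$ is the largest modulus of an entry.

The adjoint $F^*$ of a matrix function is taken pointwise on $\TT$. The projections onto nonnegative and negative frequencies are $\Pi_+$ and $\Pi_-$. We call $F$ \emph{analytic}, or write $F\in H^2$, when $\Pi_-F=0$. For $2\times2$ matrices, $\adj X=(\tr X)I-X$ is a linear isometry in the Frobenius norm and reverses products. The letters $c,C$ denote positive universal constants, unless a dependence is indicated.

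\section{Nonlinear Fourier transform in matrix form}\label{sec:prelim}

\subsection{Partial products}

Let
\[
c_k:=(1+|\gamma_k|^2)^{-1/2},\qquad
R_k:=c_k\begin{pmatrix}1&\gamma_k\\-\overline{\gamma_k}&1\end{pmatrix},\qquad
D:=\diag(z,1),
\]
and define
\[
A_{-1}:=I,\qquad A_k:=R_0DR_1D\cdots R_kD,\qquad \alpha_k:=c_0\cdots c_k .
\]
Moving the factors $D$ to the right shows that $M=A_{n-1}R_n$ and $v=A_ne_2$. We also have $\alpha_k\ge\alpha_n=\delta$. The matrices $A_k$ and $M$ are unitary on $\TT$, hence contractive on $\cDD$. Since $\det M=z^n$,
\begin{equation}\label{eq:trivial}
|v(z)|\ge|z|^n,\qquad \norm{M(z)}_\op\ge|z|^{n/2}\qquad(z\in\cDD).
\end{equation}
Primes indicate the objects attached to a second sequence $\bga'$. By \eqref{eq:M}, $\norm{M-M'}=\sqrt2\norm{v-v'}$.

Let $\mathcal Q_k$ be the real vector space of matrices
\begin{equation}\label{eq:Q}
Q=\begin{pmatrix}z^{k+1}p^*&q\\-z^{k+1}q^*&p\end{pmatrix},
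\qquad p,q\text{ polynomials of degree at most }k.
\end{equation}
By induction, $A_k\in\mathcal Q_k$, and its entries satisfy
\begin{equation}\label{eq:read}
p(0)=\alpha_k,\qquad [z^k]\,q=\alpha_k\gamma_k,
\end{equation}
where $[z^k]$ extracts a coefficient.

\subsection{Layer stripping and condition numbers}

Let $w=(w_1,w_2)^T$ be any pair of polynomials of degree at most $n$ with $w_2(0)\ne0$. Layer stripping sets $\gamma_0=w_1(0)/w_2(0)$, replaces $w$ by the polynomial vector $D^{-1}R_0^*w$, and repeats. The new pivot $w_2(0)/c_0$ is again nonzero. Denote the first $n+1$ outputs by $\LS(w)$. The map $\LS$ is smooth, and $\LS(v)=\bga$. If $A_k$ is built from $\LS(w)$, then $A_k^*w$ is analytic. In exact arithmetic the inverse nonlinear FFT computes the same map \cite[Section 4]{NSYL}.

Dots denote first variations. The condition numbers of the problem and of the layer stripping map are
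\[
\kappa:=\max_{\dot{\bga}\ne0}\frac{|\dot{\bga}|}{\norm{\dot v}},\qquad
\lambda:=\max_{\norm e=1}|d\LS(v)\,e| .
\]
The first involves only perturbations tangent to $\mathcal S_n$, whereas the second involves all of them. Thus $\kappa\le\lambda<\infty$.

The real linear map $\dot\gamma_k\mapsto\dot R_k$ has singular values
\begin{equation}\label{eq:sv}
\sqrt2\,c_k^2\quad\text{and}\quad\sqrt2\,c_k,
\end{equation}
attained in the radial and angular directions. Varying a single coefficient gives
\begin{equation}\label{eq:single}
\kappa\ge c_k^{-2}\ge1\qquad(0\le k\le n).
\end{equation}
Since $R_k-R_k'$ is a multiple of a unitary matrix, \eqref{eq:sv} also gives $\norm{R_k-R_k'}_\op\le|\gamma_k-\gamma_k'|$.

\subsection{The corona theorem}

We use the quantitative form of Carleson's theorem due to Tolokonnikov and Uchiyama; see \cite{TW}. If $f:\DD\to\CC^m$ is holomorphic and $0<t\le|f|\le1$, then there is a holomorphic $g$ with $g^Tf=1$ and $|g|\le Ct^{-2}\log(e/t)$. Put
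\[
\beta(t):=C_0\,t^{-2}\log(e/t),
\]
with $C_0\ge1$ a sufficiently large universal constant. Applied to $v$ and to the entries of $M/\sqrt2$, the theorem gives an analytic vector $g$ and an analytic matrix $G$ with
\begin{equation}\label{eq:bezout}
g^Tv=1,\quad\norm g_\infty\le\beta(\nu),\qquad\qquad
\tr(MG)=1,\quad\norm G_\infty\le\beta(\mu).
\end{equation}

\section{Conditioning of inverse NLFT}\label{sec:cond}

\begin{theorem}[Condition number]\label{thm:cond}
For every $(a,b)\in\mathcal S_n$,
\[
\max\{(6\mu)^{-1/2},(6\delta)^{-1/3}\}\le\kappa\le C\sqrt n\,\delta^{-2}\beta(\mu).
\]
Moreover, for every $(a',b')\in\mathcal S_n$,
\begin{equation}\label{eq:local}
\norm{\bga-\bga'}_\infty\le C\delta^{-2}\beta(\mu)\norm{v-v'}
\end{equation}
whenever the right side is at most $1$.
\end{theorem}

\subsection{Proof of the upper bound}

All upper bounds in this paper come from the next lemma. It shows that an approximate left divisor of an analytic matrix of trace one is close to the exact divisor.

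\begin{lemma}\label{lem:key}
Let $0\le k\le n$, $A=A_k$, and let $Q\in\mathcal Q_k$ be as in \eqref{eq:Q}.
\begin{enumerate}[(a)]
\item If $p(0)=0$, then $\norm Q\le3\delta^{-1}\norm{\Pi_-(A^*Q)}$.
\item If $P$ is a bounded analytic $2\times2$ matrix with $\tr P=1$ and $A^*P$ analytic, then
\[
\norm{\Pi_-(A^*Q)}\le\norm{\Pi_-(Q^*P)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At each point of $\TT$, the matrix $W:=A^*Q$ has the form $\left(\begin{smallmatrix}\overline x&y\\-\overline y&x\end{smallmatrix}\right)$. Hence $\adj W=W^*$, and the strictly positive and strictly negative frequency parts of $W$ have the same norm, say $\theta$.

(a) Let $W_0$ be the mean of $W$. Then $\norm{Q-AW_0}=\sqrt2\,\theta$. The second row of $Q(0)$ is zero, and that of $A(0)$ is $(0,\alpha_k)$. Each row of $W_0$ has length $\norm{W_0}/\sqrt2$. Looking at the second row of the constant coefficient of $Q-AW_0$, we obtain $\norm{W_0}\le2\theta/\delta$. Therefore
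\[
\norm Q^2=\norm{W_0}^2+2\theta^2\le6\theta^2/\delta^2 .
\]

(b) The matrix $Y:=A^*PA$ has trace one, so $Y+\adj Y=I$. Multiplying by $W$ gives
\[
W=YW+\adj(W^*Y)=(A^*P)Q+\adj(Q^*PA).
\]
The first term is analytic. So is $\Pi_+(Q^*P)A$, and hence $\norm{\Pi_-W}\le\norm{\Pi_-(Q^*P)A}=\norm{\Pi_-(Q^*P)}$.
\end{proof}

\begin{cor}\label{cor:coef}
Let $P$ be as in Lemma \ref{lem:key}(b), let $\bga'$ be any sequence, and put $\theta:=\norm{\Pi_-(A_k'^*P)}$. Then
\[
|\gamma_k'-\gamma_k|\le\frac{3\theta}{\delta\,\alpha_k'} .
\]
If $\theta\le\delta/6$, then $\alpha_k'\ge\delta/2$.
\end{cor}

\begin{proof}
Let $t=\alpha_k'/\alpha_k$ and $Q=A_k'-tA_k$. Then $p(0)=0$ and $\norm{\Pi_-(Q^*P)}=\theta$, so $\norm Q\le3\theta/\delta$. By \eqref{eq:read}, one coefficient of $Q$ equals $\alpha_k'(\gamma_k'-\gamma_k)$. For the last assertion, $\norm{A_k}=\norm{A_k'}=\sqrt2$ gives $|1-t|\le\norm Q\le1/2$.
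\end{proof}

For $k<n$, take $P=MG$ with $G$ from \eqref{eq:bezout}. Both $A_k^*M$ and $A_k'^*M'$ are analytic. Thus $P$ is admissible, and
\[
\theta=\norm{\Pi_-(A_k'^*(M-M')G)}\le\sqrt2\,\beta(\mu)\norm{v-v'} .
\]
Corollary \ref{cor:coef} proves \eqref{eq:local} for these coefficients. For the last one, use the formula $\gamma_n=[z^n]b/a^*(0)$. Letting $\bga'\to\bga$ gives the upper bound on $\kappa$.

\subsection{An identity for the Jacobian}

Let $\mathcal L$ be the Hilbert space of square integrable traceless $2\times2$ matrix functions on $\TT$. For unitary-valued $U$, the operator $\Ad_UX:=UXU^{-1}$ is unitary on $\mathcal L$. Let $S$ multiply the $m$th Fourier coefficient by the sign of $m$, with $\operatorname{sign}0=0$. For a constant Hermitian matrix $H$, put
\[
h_HX:=\tfrac12(HX_0-X_0H),\qquad h:=h_Z,
\]
where $X_0$ is the mean of $X$. The operators $S\pm h$ are self-adjoint contractions. Define the self-adjoint operator
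\[
\mathcal C:=(S+h)-\Ad_M(S-h)\Ad_M^{-1}.
\]
It is defined by $M$ alone, but it factors through the Jacobian of the NLFT.

\begin{lemma}\label{lem:poisson}
The operator $\mathcal C$ has rank $2n+2$, and its nonzero singular values are at least $2/\kappa^2$. For every variation $\dot{\bga}$ there is $Y\in\mathcal L$ with
\[
\mathcal CY=\dot MM^{-1},\qquad\norm Y\le\kappa|\dot{\bga}|/\sqrt2 .
\]
\end{lemma}

\begin{proof}
The operator $\Ad_D$ multiplies the upper right entry by $z$ and the lower left entry by $z^{-1}$. Checking on monomials gives
\[
\Ad_D(S+h)\Ad_D^{-1}=S-h.
\]
Next, $ZR_k^*=R_kZ$ and $I+R_k^2=2c_kR_k$, so $Z+R_kZR_k^*=2c_kR_kZ$. Since $S$ commutes with $\Ad_{R_k}$,
\[
\Ad_{R_k}(S-h)\Ad_{R_k}^{-1}=(S+h)-\Omega_k,\qquad\Omega_k:=2c_k\,h_{R_kZ}.
\]
Applying these two identities alternately to $M=R_0D\cdots DR_n$, we get
\begin{equation}\label{eq:telescope}
\mathcal C=\sum_{k=0}^n\Ad_{A_{k-1}}\Omega_k\Ad_{A_{k-1}}^{-1}.
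\end{equation}

The matrix $R_kZ$ is Hermitian with eigenvalues $\pm1$. Hence $\Omega_k$ has rank two and nonzero eigenvalues $\pm2c_k$. Its range $E_k$ consists of the constant traceless matrices orthogonal to $R_kZ$. In an orthonormal basis of the real plane $E_k\cap\mathfrak{su}(2)$, it is $i$ times a real antisymmetric matrix.

Consider $T_k:\dot\gamma_k\mapsto\dot R_kR_k^*$. Since $\tr(\dot R_kZ)=0$, it maps $\CC=\RR^2$ onto $E_k\cap\mathfrak{su}(2)$. By \eqref{eq:sv}, its determinant has modulus $2c_k^3$. Congruence by a real $2\times2$ matrix multiplies an antisymmetric matrix by the determinant. After complexifying $T_k$, we therefore have
\[
\Omega_k=T_k\omega_kT_k^*,\qquad \omega_k\text{ Hermitian with eigenvalues }\pm c_k^{-2}.
\]

Now $\dot MM^{-1}=\sum_k\Ad_{A_{k-1}}T_k\dot\gamma_k$. Let $J:\CC^{2n+2}\to\mathcal L$ be the complexification of this real linear map. The inner product of $\mathcal L$ is real on $\mathfrak{su}(2)$-valued functions, so complexification preserves singular values. The least singular value of $J$ is thus $\sqrt2/\kappa$. Equation \eqref{eq:telescope} becomes
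\[
\mathcal C=J\omega J^*,\qquad\omega:=\textstyle\bigoplus_k\omega_k,\qquad\norm{\omega^{-1}}_\op\le1 .
\]
Given $x\in\CC^{2n+2}$, the least norm solution of $J^*Y=\omega^{-1}x$ satisfies
\[
\mathcal CY=Jx,\qquad \norm Y\le\kappa|x|/\sqrt2\le\kappa^2\norm{Jx}/2 .
\]
All three assertions follow.
\end{proof}

\subsection{Proof of the lower bound}

We show that $\mathcal C$ is within $\Or(\mu)$ of an operator of smaller rank. By \eqref{eq:single}, in proving $\kappa^2\ge1/(6\mu)$ we may assume $\mu\le1/2$. Choose $z_0\in\DD$ with $\norm{M(z_0)}_\op=\mu$, and write
\[
\widetilde M:=M-M(z_0)=(z-z_0)N
\]
with $N$ a polynomial matrix. For $0\le t\le1$, the matrix $M-tM(z_0)$ is invertible on $\TT$. By the argument principle, $\det\widetilde M$ has $n$ zeros in $\DD$. Consequently $n\ge2$, and $\det N$ has $n-2$ zeros in $\DD$ and none on $\TT$.

Removing these zeros one at a time gives
\[
N=N_1\cdots N_{n-2}N_\infty,\qquad N_j=K_j\diag(z-z_j,1),
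\]
where the $K_j$ are constant invertible matrices and $N_\infty$ is invertible on $\cDD$. If $X$ is analytic, then $N_j^{-1}XN_j$ is analytic under the single linear condition $(K_j^{-1}X(z_j)K_j)_{12}=0$. Hence
\[
\mathcal N:=\{X\in\mathcal L\cap H^2:\ N^{-1}XN\in H^2\}
\]
has codimension at most $n-2$ in $\mathcal L\cap H^2$.

The scalar factor $z-z_0$ cancels under conjugation, so for every $X\in\mathcal L$,
\[
\norm{M^{-1}XM-N^{-1}XN}=\norm{M^{-1}XM-\widetilde M^{-1}X\widetilde M}
\le\Big(\mu+\mu\frac{1+\mu}{1-\mu}\Big)\norm X\le4\mu\norm X .
\]
Let $X\in z\mathcal N$ and $X':=M^{-1}XM$. Then $X'$ is within $4\mu\norm X$ of $zH^2$, and
\[
\mathcal CX=\Ad_M(1-S+h)X',\qquad
\mathcal C(X^*)=-\Ad_M(1+S-h)X'^* .
\]
The operator $1-S+h$ annihilates strictly positive frequencies, and $1+S-h$ annihilates strictly negative ones. Both have norm at most $2$. Thus $\mathcal CX$ and $\mathcal C(X^*)$ have norm at most $8\mu\norm X$.

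It follows that $\mathcal C$ has norm at most $8\sqrt2\,\mu\le12\mu$ on the orthogonal sum $z\mathcal N\oplus(z\mathcal N)^*$. This subspace has codimension at most $2(n-2)+3=2n-1$ in $\mathcal L$. It therefore contains a nonzero vector of the range of $\mathcal C$, which has dimension $2n+2$. As $\mathcal C$ is self-adjoint, Lemma \ref{lem:poisson} gives $2/\kappa^2\le12\mu$.

Finally, $M(0)=c_1\cdots c_{n-1}R_0e_2e_2^TR_n$. Together with \eqref{eq:single}, this yields
\[
\delta=c_0c_n\norm{M(0)}_\op\ge\mu/\kappa\ge1/(6\kappa^3).
\]
The proof of Theorem \ref{thm:cond} is complete.\qed

\section{Numerical stability of inverse NLFT algorithms}\label{sec:alg}

\subsection{Floating point model}

We use the standard model \cite{Hig}. Each arithmetic operation or square root may commit any relative error of size at most $\ema$, and overflow and underflow are ignored. The roots of unity used in FFTs are accurate to $\Or(\ema)$. The algorithm receives any polynomial vector $w$ of degree at most $n$ with $\norm{w-v}\le\ema$. So that it always returns an answer, a pivot that is exactly zero is replaced by $\ema$.

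The \emph{bit requirement} at $(a,b)$ for accuracy $\epsilon$ is the least $r$ such that, with $\ema=2^{-r}$, every admissible run returns $\hat{\bga}$ with $\norm{\hat{\bga}-\bga}_\infty\le\epsilon$.

\begin{theorem}[Bit requirement]\label{thm:bits}
Let $(a,b)\in\mathcal S_n$. The following hold for layer stripping and for the inverse nonlinear FFT.
\begin{enumerate}[(a)]
\item The computed sequence satisfies
\[
\norm{\hat{\bga}-\bga}_\infty\le Cn\log(2n)\,\delta^{-2}\beta(\nu)\,\ema
\]
whenever the right side is at most $1$.
\item The condition number of the map they compute satisfies
\[
\lambda^4\ge\kappa^2\lambda^2\ge\frac1{36(n+1)\nu}.
\]
\item For $0<\epsilon\le1/(4n+4)$, the bit requirement $r$ satisfies
\[
\frac1{19}\log_2\frac1{\delta\nu\epsilon}\le r\le C\log_2\frac1{\delta\nu\epsilon}.
\]
\end{enumerate}
\end{theorem}

If $a^*$ is outer and $\norm b_\infty\le1-\eta$, then $\delta,\nu\ge\sqrt\eta$ by the minimum principle. This is the case treated in \cite{NSYL,NY}. The theorem applies equally when $a^*$ has zeros in the disk, provided $b$ is not small where $a^*$ is small.

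\subsection{Proof of stability under the corona condition}

For a sequence $\hat{\bga}$ of length $m$, let $T=\hat R_0D\cdots\hat R_{m-1}D$ be its exact matrix product. For $w\in H^2$, define
\[
\res(\hat{\bga},w):=\norm{\Pi_-(T^*w)} .
\]
This residual is $1$-Lipschitz in $w$ and depends only on $w$ modulo $z^m$. If $\hat{\bga}$ is the concatenation of $\hat{\bga}_1$ and $\hat{\bga}_2$, with products $T_1$ and $T_2$, then splitting $T_1^*w$ into its two frequency parts gives
\begin{equation}\label{eq:subadd}
\res(\hat{\bga},w)\le\res(\hat{\bga}_1,w)+\res\big(\hat{\bga}_2,\Pi_+(T_1^*w)\big).
\end{equation}

\begin{lemma}\label{lem:res}
If $n\log(2n)\ema\le c$, then both algorithms return a sequence with $\res(\hat{\bga},v)\le Cn\log(2n)\ema$.
\end{lemma}

\begin{proof}
Both algorithms have the following recursive form. A call of length $1$ returns the computed quotient $w_1(0)/w_2(0)$. A call of length $m=m_1+m_2$ first finds $\hat{\bga}_1$ from $w$ modulo $z^{m_1}$. It then computes $\Pi_+(T_1^*w)$ modulo $z^{m_2}$, and finds $\hat{\bga}_2$ from the result. Layer stripping takes $m_1=1$. The inverse nonlinear FFT takes $m_1=\lceil m/2\rceil$, also returns a computed product $T_1T_2$, and multiplies polynomials by FFT \cite[Algorithm 1]{NSYL}.

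We claim that the error in computing the input of the second call is at most $Cm_1\ema\norm w$. For layer stripping, this is the error of applying one plane rotation to each coefficient vector.

For the fast algorithm, an FFT of length $\Or(m)$ has relative $\ell^2$ error $\Or(\ema\log(2m))$ \cite[Theorem 24.2]{Hig}. A computed product of polynomials $f_1,f_2$ of degree at most $m$ therefore has $\ell^2$ error at most
\begin{equation}\label{eq:fft}
C\ema\log(2m)\norm{f_1}_\infty\norm{f_2}_\infty .
\end{equation}
Let $E(m)$ bound the $\norm\cdot_\infty$ error of a returned matrix, measured against the exact product of the returned coefficients. Then $E(1)\le C\ema$, and we may take
\[
1+E(m)\le(1+E(m_1))(1+E(m_2))\big(1+C\ema\sqrt m\log(2m)\big).
\]
There are $\Or(m2^{-j})$ subcalls with length in $[2^j,2^{j+1})$. Taking logarithms and summing gives $E(m)\le Cm\ema$. By \eqref{eq:fft} and $\norm w_\infty\le\sqrt m\norm w$, the error in the second input is at most
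\[
\big(E(m_1)+C\ema\sqrt m\log(2m)\big)\norm w\le Cm_1\ema\norm w,
\]
as claimed.

The sum of $m_1$ over all calls is $\Or(n\log(2n))$. Exact updates and truncations do not increase norms, so all inputs have norm at most $2$. A call of length $1$ has residual
\[
\frac{|w_1(0)-\hat\gamma w_2(0)|}{\sqrt{1+|\hat\gamma|^2}}\le C\ema,
\]
including when a zero pivot has been replaced. Summing with \eqref{eq:subadd} and adding the initial error proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bits}(a)]
Take $P=vg^T$, with $g$ from \eqref{eq:bezout}. It has trace one, and $A_k^*P$ is analytic for every $k\le n$ because $v=A_ne_2$. Since $\hat A_k^*\hat A_n$ is analytic and unitary,
\[
\norm{\Pi_-(\hat A_k^*P)}\le\beta(\nu)\norm{\Pi_-(\hat A_k^*v)}\le\beta(\nu)\res(\hat{\bga},v).
\]
Apply Lemma \ref{lem:res} and Corollary \ref{cor:coef}.
\end{proof}

\subsection{Proof of necessity of the corona condition}

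\begin{proof}[Proof of Theorem \ref{thm:bits}(b)]
Let $e$ be one of the constant vectors $e_1,e_2$. For small real $t$, put $\bga_t=\LS(v+te)$, and let $v_t$ and $A_{n,t}$ belong to $\bga_t$. The first entry of the analytic vector $A_{n,t}^*(v+te)$ is $z^{-n-1}\det(v+te,v_t)$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:wronsk}
\det(v,e)\equiv\det(v,\dot v)\pmod{z^{n+1}},\qquad|\dot{\bga}|\le\lambda .
\end{equation}

Choose $Y$ by Lemma \ref{lem:poisson}, and set
\[
X=(1+S+h)Y,\qquad X'=(1+S-h)\Ad_M^{-1}Y .
\]
These matrices are analytic, and they satisfy
\[
X'_{12}(0)=0,\qquad\norm X\le\sqrt2\,\kappa\lambda,\qquad\dot M=XM-MX'.
\]
The second column of the last identity is $\dot v=Xv-X'_{12}Me_1-X'_{22}v$. Since $\det(v,Me_1)=-z^n$, equation \eqref{eq:wronsk} shows that
\[
f:=\det(v,e)-\det(v,Xv)
\]
is divisible by $z^{n+1}$. This remains true if $X$ is replaced by its Taylor polynomial of degree $n$. After that replacement, $\norm X_\infty\le\sqrt{2(n+1)}\,\kappa\lambda$, and the Schwarz lemma gives $|f(z)|\le(1+\norm X_\infty)|z|^{n+1}$. Using both choices of $e$, we conclude that
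\begin{equation}\label{eq:gap}
|v(z)|\le\Lambda\big(|v(z)|^2+|z|^{n+1}\big)\quad(z\in\cDD),\qquad\Lambda:=3\sqrt{n+1}\,\kappa\lambda .
\end{equation}

As $v(0)\ne0$, we get $|v(0)|\ge1/\Lambda$. On the disk $|z|^{n+1}<1/(4\Lambda^2)$, inequality \eqref{eq:gap} excludes the value $|v(z)|=1/(2\Lambda)$. By connectedness, $|v|>1/(2\Lambda)$ throughout that disk. On the rest of $\cDD$, \eqref{eq:trivial} gives $|v|\ge1/(4\Lambda^2)$. Hence $\nu\ge1/(4\Lambda^2)$.
\end{proof}

A large derivative does not by itself force a large error at finite precision. The next lemma supplies this step, using holomorphic dependence of the subspaces $A_kH^2$ on the data.

\begin{lemma}\label{lem:cauchy}
Let $0<\varrho\le\delta$. If $\norm{\LS(w)-\bga}_\infty\le1/(4n+4)$ whenever $\norm{w-v}<\varrho$, then
\[
\lambda\le\frac{3\sqrt{n+1}}{\delta^2\varrho}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and a direction $e$ with $\norm e=1$. For complex $|\zeta|<\varrho$, put $w_\zeta=v+\zeta e$. Let $A^\zeta$ be the $k$th partial product for $\LS(w_\zeta)$, and write $A=A^0$. Inside the space $H^2$ of $\CC^2$-valued functions,
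\begin{equation}\label{eq:subspace}
A^\zeta H^2=\{f\in H^2:\ \det(f,w_\zeta)\equiv0\pmod{z^{k+1}}\}.
\end{equation}
Indeed, the left side is contained in the right because $w_\zeta\in A^\zeta H^2$ and $\det A^\zeta=z^{k+1}$. Both sides have codimension $k+1$.

The hypothesis gives $\norm{V_\zeta-I}_\infty\le1/4$ for $V_\zeta:=A^*A^\zeta$. For $j=1,2$, the equation $\Pi_+(V_\zeta y_\zeta)=e_j$ thus has a unique solution $y_\zeta\in H^2$, and $\norm{y_\zeta}\le4/3$. Equivalently, $f_\zeta=A^\zeta y_\zeta$ is the unique element of \eqref{eq:subspace} with $f_\zeta-Ae_j\in H^2\ominus AH^2$. This last description is a nonsingular linear system of size $k+1$ whose coefficients are holomorphic in $\zeta$. Hence
\[
\zeta\longmapsto\Pi_-(A^*f_\zeta)=\Pi_-\big((V_\zeta-I)y_\zeta\big)
\]
is holomorphic, and its norm is at most $1/3$.

Its derivative at $0$, computed along the real axis, is $\Pi_-(A^*\dot A)e_j$. Cauchy's estimate gives $\norm{\Pi_-(A^*\dot A)}\le1/\varrho$. Apply Lemma \ref{lem:key}(a) to $Q=\dot A-(\dot\alpha_k/\alpha_k)A$. By \eqref{eq:read}, this matrix has $p(0)=0$ and $[z^k]q=\alpha_k\dot\gamma_k$. We obtain $|\dot\gamma_k|\le3/(\delta^2\varrho)$ for every $k$.
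\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bits}(c)]
The upper bound follows from (a), since $n\le1/\epsilon$. Conversely, suppose that $r$ bits suffice, and put $\varrho=2^{-r}$. A run with perturbed input and no further rounding error is admissible. Thus $\norm{\LS(w)-\bga}_\infty\le\epsilon$ whenever $\norm{w-v}\le\varrho$ and $w_2(0)\ne0$.

Adding $\varrho$ to $b(0)$ changes $\gamma_0$ by $\varrho/\delta$, so $\varrho\le\epsilon$. We also have $\varrho\le\delta$, since otherwise $w_1(0)/w_2(0)$ could be arbitrarily large. Lemma \ref{lem:cauchy} now gives $\lambda\le3\sqrt{n+1}\,\varrho^{-3}$. Since $\varrho\le1/(4n+4)\le1/8$, part (b) yields
\[
\nu\ge\frac{\varrho^{12}}{2916\,(n+1)^3}\ge\varrho^{17}.
\]
Therefore $\delta\nu\epsilon\ge\varrho^{19}$.
\end{proof}

\subsection{A method that is stable whenever the problem is well conditioned}

Layer stripping works with one column of $M$. Using both columns replaces $\nu$ by $\mu$. From the perturbed input, form $\widehat M$ by \eqref{eq:M}. For each $k<n$, solve the real least squares problem
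\begin{equation}\label{eq:lsq}
\min\big\{\norm{\Pi_-(Q^*\widehat M)}:\ Q\in\mathcal Q_k,\ p(0)=1\big\}
\end{equation}
by Householder QR, and return $\hat\gamma_k=[z^k]q$. Compute $\hat\gamma_n$ from $\gamma_n=[z^n]b/a^*(0)$. The total cost is $\Or(n^4)$ operations.

\begin{theorem}\label{thm:lsq}
For every $(a,b)\in\mathcal S_n$, this method satisfies
\[
\norm{\hat{\bga}-\bga}_\infty\le(2n)^C\delta^{-2}\beta(\mu)\,\ema
\]
whenever the right side is at most $1$. For $0<\epsilon\le1/2$, its bit requirement is $\Or(\log(n/(\delta\mu\epsilon)))$.
\end{theorem}

\begin{proof}
Write the problem with exact data as $\min|Ex-f|$, using orthonormal coordinates on the subspace $p(0)=0$. Both $E$ and $f$ have norm $\Or(1)$. On this subspace, Lemma \ref{lem:key} with $P=MG$ gives
\[
\norm Q\le3\delta^{-1}\beta(\mu)\norm{\Pi_-(Q^*M)}.
\]
So the least singular value of $E$ is at least $\delta/(3\beta(\mu))$. The solution is $Q=A_k/\alpha_k$. It has zero residual, $|x|\le\sqrt2/\delta$, and $[z^k]q=\gamma_k$.

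By the backward stability of Householder QR \cite[Theorem 20.3]{Hig}, the computed $\hat x$ solves a least squares problem with data $E+\Delta E$ and $f+\Delta f$. Including the input error, both perturbations have norm at most $(2n)^{C'}\ema$. Since $Ex=f$,
\[
\hat x-x=(E+\Delta E)^+(\Delta f-\Delta E\,x),
\]
where the pseudoinverse has norm at most $6\beta(\mu)/\delta$ under our smallness assumption. This proves the bound for $k<n$. The error in $\hat\gamma_n$ is $\Or(\delta^{-2}\ema)$.
\end{proof}

\section{Complementary polynomials}\label{sec:compl}

In QSP only $b$ is prescribed. Any $a$ with $(a,b)\in\mathcal S_n$ is called a \emph{complementary polynomial}. There are finitely many choices, and generically $2^n$ when $\norm b_\infty<1$ \cite[Appendix A]{NSYL}. Write $b_0,b_n$ for the end coefficients of $b$. The coefficient of $z^n$ in $aa^*+bb^*=1$ gives $\delta\,|[z^n]a^*|=|b_0b_n|$. Hence every choice satisfies
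\begin{equation}\label{eq:ends}
\delta\ge|b_0b_n| .
\end{equation}

\begin{theorem}[All completions are well conditioned after perturbation]\label{thm:generic}
Let $0<\tau\le1/2$ and $0<\chi<1$. Let $f$ be a polynomial of degree at most $n$ with $\norm f_\infty\le1-2\tau$. Put $b=f+\zeta_0+\zeta_1z^n$, where $\zeta_0,\zeta_1$ are independent and uniform in the disk of radius $\tau$. With probability at least $1-\chi$, every complementary polynomial of $b$ satisfies
\[
\delta\ge\tau^2\chi/4,\qquad\mu\ge c\,\tau^2\sqrt\chi/n,\qquad\kappa\le\big(n/(\tau\chi)\big)^C .
\]
\end{theorem}

\begin{proof}
Each of $|b_0|,|b_n|$ is smaller than $\tau\sqrt\chi/2$ with probability at most $\chi/4$. Outside these two events, \eqref{eq:ends} gives the bound on $\delta$.

By \eqref{eq:trivial}, $\norm{M(z)}_\op\ge1/\sqrt2$ when $|z|^n\ge1/2$. In the disk $|z|^n\le1/2$ we use the entries $b$ and $z^nb^*$, which do not depend on the choice of $a$. At a fixed $z$ in this disk, their random part is
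\[
(\zeta_0+z^n\zeta_1,\ \overline{\zeta_1}+z^n\overline{\zeta_0}).
\]
As a real linear function of $(\zeta_0,\zeta_1)\in\RR^4$, this has least singular value at least $1/2$. For $0<t\le1/2$, the probability that both entries have modulus at most $2t$ is therefore at most $Ct^4/\tau^4$.

By Bernstein's inequality, both entries are $n$-Lipschitz on $\cDD$. A union bound over a $(t/n)$-net with $\Or(n^2/t^2)$ points shows that they are simultaneously at most $t$ somewhere in the smaller disk with probability at most $Cn^2t^2/\tau^4$. This is at most $\chi/2$ for $t=c\tau^2\sqrt\chi/n$. Theorem \ref{thm:cond} gives the bound on $\kappa$.
\end{proof}

If $b_0b_n\ne0$, then $a^*$ has degree exactly $n$. Reflecting all its roots in $\TT$ defines an involution $a\mapsto a^\flat$ on the complementary polynomials. Explicitly, $(a^\flat)^*$ is the unimodular multiple of $z^na$ that is positive at $0$.

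\begin{theorem}[Algorithmic instability]\label{thm:flip}
Suppose $\deg b=n$, $b_0\ne0$, $\norm b_\infty\le1$, and $b(z_0)=0$ for some $z_0\in\DD$.
\begin{enumerate}[(a)]
\item At least half of the complementary polynomials have $\nu\le|z_0|^{n/2}$.
\item If $\norm b_\infty\le1/2$ and $a=a_{\mathrm o}^\flat$, where $a_{\mathrm o}^*$ is outer, then
\[
\mu\ge\sqrt3/2,\qquad\kappa\le C\sqrt n\,|b_0b_n|^{-2},\qquad\nu\le2|z_0|^n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Evaluating $\det M=z^n$ at $z_0$ gives $|a^*(z_0)|\,|(a^\flat)^*(z_0)|=|z_0|^n$. As $|v(z_0)|=|a^*(z_0)|$, this proves (a). In (b), the minimum principle gives $|a_{\mathrm o}^*|\ge\sqrt3/2$ on $\cDD$, and the bound on $\nu$ follows from the same identity. The upper left entry of $M$ is a unimodular multiple of $a_{\mathrm o}^*$, so $\mu\ge\sqrt3/2$. Finally, use \eqref{eq:ends} and Theorem \ref{thm:cond}.
\end{proof}

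The construction in (b) is the one used for the numerical experiment in \cite[Section 5.2]{NSYL}. For an explicit instance, take
\[
b(z)=(1-2z+z^n)/8,\qquad n\ge3,
\]
which has a zero in $(1/2,2/3)$. Here $\delta\ge1/64$ and $\kappa=\Or(\sqrt n)$. The method of Theorem \ref{thm:lsq} reaches accuracy $1/(4n+4)$ with $\Or(\log n)$ bits. On the other hand, $\nu=e^{-\Theta(n)}$: the lower bound follows from \eqref{eq:trivial} and the Schwarz--Pick estimate $|a^*(z)|\ge\delta-|z|$. Layer stripping and the inverse nonlinear FFT therefore need $\Theta(n)$ bits. In this family the instability of Problem \ref{prob} is due entirely to the algorithms.

\section{Sharp Lipschitz estimates for inverse NLFT}\label{sec:lip}

Intrinsic instability also occurs, even for outer pairs. For $0<\delta_0<1$, let $L_n(\delta_0)$ be the least constant such that
\[
|\bga-\bga'|\le L_n(\delta_0)\norm{v-v'}
\]
on the subset of $\mathcal S_n$ where $a^*(0)\ge\delta_0$. Define $L_n^{\mathrm{out}}(\delta_0)$ in the same way, with both pairs also required to have $a^*$ outer. Up to a power of $n$, the estimate of \cite[Section 6]{NSYL} for the first constant is $(3n)^n(1+1/\delta_0)^{2n}$. That paper anticipates an improvement under outerness.

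\begin{theorem}\label{thm:lip}
Fix $0<\delta_0<1$. With constants $c,C$ depending only on $\delta_0$, for all sufficiently large $n$,
\begin{enumerate}[(a)]
\item $c\,\delta_0^{-n/2}\le L_n(\delta_0)\le Cn^{5/2}\delta_0^{-n/2}$;
\item $e^{c\sqrt n}\le L_n^{\mathrm{out}}(\delta_0)\le e^{C\sqrt n}$.
\end{enumerate}
The bounds in (b) also hold for the suprema of $\kappa$ and of $1/\nu$ over the outer class.
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} Let $k\le n/2$, and let $f$ be the Taylor polynomial of $1/a^*$ of degree $k$. We have $|a^*(z)|\ge\delta_0-|z|$. Cauchy's estimate on $|z|=\delta_0n/(n+1)$ gives $\norm f_\infty\le Cn^2\delta_0^{-k}$. Put
\[
P=f\,ve_2^T+(1-fa^*)\,e_1e_1^T .
\]
Its trace is one. Its second term is divisible by $z^{k+1}$, and so remains analytic after multiplication by $A_k^*$ or $A_k'^*$. Thus $A_k^*P$ is analytic and
\[
\norm{\Pi_-(A_k'^*P)}\le\norm f_\infty\norm{v-v'}.
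\]
Corollary \ref{cor:coef}, with $\alpha_k'\ge\delta_0$, gives $|\gamma_k-\gamma_k'|\le Cn^2\delta_0^{-n/2}\norm{v-v'}$.

For $k>n/2$, apply this to $ZM^TZ$, which is the matrix of the sequence $(\overline{\gamma_n},\dots,\overline{\gamma_0})$. This reversal preserves distances and $a^*$.

\emph{Lower bound in (a).} We truncate an Ablowitz--Ladik soliton \cite{AL}. Let $s=\log(1/\delta_0)$, and for $k\in\ZZ$ put
\begin{equation}\label{eq:soliton}
\gamma_k=\frac{\sinh s}{\cosh(s(k-n/2))},\qquad
t_k=\frac{\gamma_k}{\gamma_{k-1}}\in(e^{-s},e^s),\qquad
u_k=\begin{pmatrix}\gamma_k\\1-t_kz\end{pmatrix}.
\end{equation}
The identity $\cosh(x-s)\cosh(x+s)=\cosh^2x+\sinh^2s$ gives $t_k=(1+\gamma_k^2)t_{k+1}$. It follows by multiplication that $R_kDu_{k+1}=c_ku_k$.

For $\bga=(\gamma_0,\dots,\gamma_n)$ we therefore have $\delta^2=t_{n+1}/t_0>\delta_0^2$ and $A_nu_{n+1}=\delta u_0$. The first entry of this equation is
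\[
z^{n+1}a\,\gamma_{n+1}+b\,(1-t_{n+1}z)=\delta\gamma_0 .
\]
Since $t_{n+1}\le1/\cosh s$, we obtain $\norm b_\infty\le C\delta_0^{n/2}$. The sequences $\bga$ and $-\bga$ have transforms $(a,b)$ and $(a,-b)$, while $\norm{\bga}_\infty\ge c$. This proves (a).

\emph{Upper bound in (b).} If $a^*$ is outer, Harnack's inequality gives
\[
-\log|a^*(z)|\le\frac{2\log(1/\delta_0)}{1-|z|}.
\]
Use this for $1-|z|\ge n^{-1/2}$ and \eqref{eq:trivial} elsewhere. The result is $\nu\ge e^{-C\sqrt n}$. Corollary \ref{cor:coef}, with $P=vg^T$, gives
\begin{equation}\label{eq:global}
\norm{\bga-\bga'}_\infty\le\frac{3\beta(\nu)}{\delta\delta'}\norm{v-v'},
\end{equation}
which proves the upper bound for $L_n^{\mathrm{out}}$. The one for $\kappa$ follows from Theorem \ref{thm:cond} and $\mu\ge\nu$.

\emph{Lower bound in (b).} The construction is modeled on polynomials with a large constant term and a zero of order about $\sqrt n$ at $1$; compare \cite{BEK}. For an integer $d\ge1$, let
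\[
F=|1+z+\dots+z^d|^2/(d+1)^2\quad\text{on }\TT .
\]
By the Fej\'er--Riesz theorem, there is a polynomial $\phi$ of degree at most $d$, with no zeros in $\cDD$, such that $\phi(0)>0$ and $|\phi|^2=1-\frac{15}{16}F$ on $\TT$. Concavity gives $\log|\phi|\ge-F\log4$. Since $F$ has mean $1/(d+1)$, we get $\phi(0)>e^{-2/d}$. Also $|\phi(1)|=1/4$, so Bernstein's inequality gives $|\phi(z_0)|\le1/2$ at $z_0=1-1/(4d)$.

Put $j=\lfloor\frac d2\log(1/\delta_0)\rfloor$ and $m=dj$, and choose $d$ as large as possible subject to $3m\le n$. Then $j\ge c\sqrt n$. Define $a^*=\phi^j$, so that $a^*(0)>\delta_0$. Let $b=z^m\psi$, where $\psi$ has degree at most $m$ and $|\psi|^2=1-|a|^2$ on $\TT$. Then $(a,b)\in\mathcal S_n$.

The three entries of $M$ other than $a^*$ are divisible by $z^m$. At $z_0$ they have modulus at most $e^{-j/4}$, while $|a^*(z_0)|\le2^{-j}$. Hence $\nu\le\mu\le2e^{-j/4}$, and Theorem \ref{thm:cond} gives $\kappa\ge ce^{j/8}$. All nearby sequences also have $a^*$ outer and $a^*(0)>\delta_0$. Consequently $L_n^{\mathrm{out}}(\delta_0)\ge\kappa$.
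\end{proof}

The NLFT extends to a homeomorphism of $\ell^2(\ZZ_{\ge0})$ onto its range $\mathbf H$, equipped with the metric
\[
\norm{a-a'}+\norm{b-b'}+|\log a^*(0)-\log a'^*(0)|;
\]
see \cite{Tsai} and \cite[Section 6]{AMT}. It is asked in \cite[Section 6]{NSYL} whether the inverse is locally Lipschitz in the infinite setting.

\begin{theorem}\label{thm:infinite}
The inverse NLFT is not uniformly continuous on any nonempty open subset of $\mathbf H$, even as a map into $\ell^\infty$. However, if $(a,b)\in\mathbf H$ has $\nu:=\inf_{\DD}|v|>0$, then \eqref{eq:global} holds for every $(a',b')\in\mathbf H$.
\end{theorem}

\begin{proof}
The preimage of a nonempty open set contains an $\ell^2$ ball centered at a finitely supported sequence. Append to this sequence either the vector $(\gamma_0,\dots,\gamma_n)$ from \eqref{eq:soliton} or its negative. The appended part has squared norm at most $e^{2s}-1$. For a fixed small $s$, both sequences therefore lie in the ball for all $n$.

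Their $\ell^\infty$ distance is bounded below independently of $n$, and they have the same value of $a^*(0)$. Since the NLFT of a concatenation is a product of unitary matrices, their transforms differ by $\Or_s(e^{-sn/2})$ uniformly on $\TT$. Letting $n\to\infty$ proves the first assertion.

For the second, $A_k^*v$ is the analytic vector attached to the shifted tail $(\gamma_{k+1},\gamma_{k+2},\dots)$, and $\alpha_k\ge\delta$. The same is true for $\bga'$. These facts and the corona theorem are all that the proof of \eqref{eq:global} uses, so it applies to each $k\ge0$.
\end{proof}

\end{document}
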